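# Homogeneous Free-Particle Drives Have Local Approximate Floquet Hamiltonians in Every Dimension and Symmetry Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Floquet Hamiltonian can replace a periodic drive only if it is local as well as symmetric. We construct such Hamiltonians for finite-range, noninteracting drives on samples of polynomial volume growth, in all ten Altland–Zirnbauer classes. Suppose every ball of radius $R$ supports a state of quasienergy $\pi$, up to error $\varepsilon$. Then the Floquet operator is within $30\varepsilon$ of $e^{-iH_F}$, where $H_F$ has the symmetries of the class and range polynomial in $R/\varepsilon$, whatever the size of the sample. In classes A, AI and AII any one quasienergy can replace $\pi$.

Thus every crystalline or quasicrystalline drive without boundary is approximated by static local evolution. In classes A, AI and AII this holds also on cubes and half-spaces, even for anomalous Floquet insulators. In the other seven classes we find the exact obstruction on a half-space with a bulk gap at $\pi$, when idle orbitals and a static boundary layer may be added.

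## I. Introduction

A system driven with period one is described at integer times by a unitary $U$. One often replaces the drive by a Hermitian $H_F$ with $e^{-iH_F}=U$. Loring and Vides [1] studied how to choose and compute $H_F$ in a finite system so that it inherits the symmetries of the drive. They found that the difficulty lies at the eigenvalue $-1$, and that for chiral symmetry a single index decides the matter.

If $H_F$ is to describe a static material, it must also be local, with a range that does not grow with the sample. When $U$ has a spectral gap, a branch cut in the gap gives a quasi-local logarithm [2]. Many systems of interest have no gap. In an anomalous Floquet insulator [3], for instance, edge states fill every bulk gap, and this is commonly taken to mean that the system has no static counterpart.

We show that the cut can instead be placed inside the spectrum. We allow a small error in operator norm, which grows at most linearly with the number of periods. Our main result, Theorem IV.1, needs only that the quasienergy of the cut occur approximately near every point of the sample. With particle-hole or chiral symmetry that quasienergy must be $\pi$. The theorem gives a symmetric $H_F$ of polynomial range on the original Hilbert space, in any dimension.

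In particular, a crystalline anomalous insulator of class A or AII on a cube or half-space is approximated, edge states included, by a static Hamiltonian of finite range. Examples in two dimensions show that neither the error nor the hypothesis can be removed.

With particle-hole or chiral symmetry, a boundary can be a true obstruction. For a half-space with a bulk gap at $\pi$, Theorem VI.1 shows that the only stable obstruction is the boundary index modulo a subgroup of "doubles". This separates the periodic table of Floquet phases [4] into a part that static Hamiltonians can produce and a part that they cannot.

The closest earlier results are of three kinds. Zimborás, Farrelly, Farkas and Masanes [5] treat translation invariant free-fermion chains, and their exact logarithms decay only like the inverse distance when bands wind. Lin's theorem on almost commuting matrices and its symmetric forms [6, 7] address the related problem for a Hamiltonian and one position operator. Phillips [8] and Lin [9] proved that exponentials are dense in the identity component of the unitary group of many simple $C^*$-algebras. That covers infinite crystals if supercells are allowed, but without the symmetries considered here, a boundary, or a bound on the range.

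It is also familiar, as a form of Bott periodicity, that a Chern insulator with flat bands at $0$ and $2\pi$ has an anomalous Floquet operator. This produces some static system with a given invariant. Our task is to approximate a given $U$.

The method is to write $U$ as the reflection matrix of a static system with auxiliary orbitals. We eliminate most of these orbitals, and the states of $U$ near the cut then take the place of the rest. All results concern noninteracting particles. The Hamiltonian need not keep lattice symmetries, and we have not tried to make the exponents practical.

Section II fixes notation, and Section III develops the reflection matrices. Section IV proves the main theorem and applies it to crystals, quasicrystals and random drives. Section V gives the two examples, and Section VI treats boundaries in the remaining classes.

## II. Local time evolution, with symmetries

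### A. Samples and drives

A *sample* is a finite or countable metric space $\Lambda$ whose closed balls satisfy $|B(x,\rho)|\le\kappa\rho^d$ for $\rho\ge1$. Its Hilbert space is $\mathcal H=\bigoplus_x\mathcal H_x$, with $1\le\dim\mathcal H_x\le N$. An operator has *range* at most $L$ if its blocks between sites more than $L$ apart vanish. All operators are bounded.

A *drive* is a piecewise continuous Hermitian $H(t)$ of period one, with norm at most $h$ and range at most $r\ge1$. Its Floquet operator is $U=U(1,0)$. Quasienergy $\theta$ corresponds to the spectral value $e^{-i\theta}$. Unless stated otherwise, constants $C$ depend only on $\kappa,d,N,h,r$.

### B. The ten symmetry classes

A class [10] has none, one or all of three symmetry operators. Time reversal $\mathcal T$ and particle-hole symmetry $\mathcal C$ are antiunitary, with squares $\pm I$. Chiral symmetry $\Gamma$ is unitary, with $\Gamma^2=I$ when it occurs alone. When all three occur we choose phases so that $\Gamma=\mathcal T\mathcal C=\mathcal C\mathcal T$.

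A *module* is a Hilbert space carrying the operators of the class. We assume that each $\mathcal H_x$ is a module, and that

$$\mathcal TH(t)\mathcal T^{-1}=H(-t),\qquad \mathcal CH(t)\mathcal C^{-1}=-H(t),\qquad \Gamma H(t)\Gamma^{-1}=-H(-t).\tag{II.1}$$

Here and below, relations involving absent operators are ignored. A Hermitian operator is *structured* if it satisfies (II.1) as a constant drive. A unitary is *structured* if

$$\mathcal TU\mathcal T^{-1}=U^\dagger,\qquad \mathcal CU\mathcal C^{-1}=U,\qquad \Gamma U\Gamma^{-1}=U^\dagger .$$

The Floquet operator is structured, by the Trotter argument of [1].

Call a unitary *almost static* if it is a norm limit of operators $e^{-iH}$ with $H$ structured and of finite range. It suffices that each $H$ be structured and a norm limit of finite-range operators, since the approximants can be averaged over the symmetries.

A module is *neutral* if it carries an invertible structured Hermitian operator. Taking the sign of that operator gives a structured Hermitian $M$ with $M^2=I$.

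**Lemma II.1.** *Each class has a nonzero module $\mathcal M_0$ whose multiples are exactly the finite-dimensional neutral modules. Let $\mathcal E\neq0$ be such a multiple.*

1. *Every submodule of dimension at least $\frac34\dim\mathcal E$ contains a copy of $\mathcal M_0$.*
2. *For $\delta>0$, every structured Hermitian $K$ on $\mathcal E$ is within $2\delta$ of a structured Hermitian $K'$ with $\|K'^{-1}\|\le1/\delta$.*

*Proof.* Classes A, AI, AII, C and CI have one irreducible module, and it is neutral. One takes $M=I$ in the first three and $M=\sigma_z$ in the last two.

Classes D and DIII have one irreducible module, of dimension one and two respectively. On the real space fixed by $\mathcal C$, the operator $iM$ must be a complex structure, and in DIII it must anticommute with the complex structure $\mathcal T$. So neutrality means even multiplicity.

Classes AIII, BDI and CII have two irreducible modules, of equal dimension, distinguished by the sign of $\Gamma$. As $M$ exchanges the eigenspaces of $\Gamma$, neutrality means equal multiplicities.

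This identifies $\mathcal M_0$, and (1) follows by counting. The list also shows that the orthogonal complement of a neutral submodule of $\mathcal E$ is neutral. The spectral subspace of $K$ for $|\lambda|\ge\delta$ is neutral. Replacing $K$ by $\delta M$ on its complement proves (2). ∎

### C. Propagation and volume growth

Given $0<\varepsilon\le1$, let $k\ge1$ be least with $\sum_{n>k}h^n/n!\le\varepsilon$, and put $b=kr\le C/\varepsilon$. The Dyson series truncated at order $k$ is an operator $\hat U$ of range at most $b$, with $\|U-\hat U\|\le\varepsilon$.

For $B\subset\Lambda$, define $U_B$ and $\hat U_B$ from the drive compressed to $B$. If $\psi$ is supported more than $b$ away from $\Lambda\setminus B$, then

$$\hat U_B\psi=\hat U\psi,\qquad \|(U-U_B)\psi\|\le2\varepsilon\|\psi\|.\tag{II.2}$$

Suppose projections $Z_j$ have supports more than $2b$ apart and $\|(U+I)Z_j\|\le\alpha$. The operators $(\hat U+I)Z_j$ then have orthogonal images, so

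$$\Big\|(\hat U+I)\sum_jZ_j\Big\|\le\alpha+\varepsilon.\tag{II.3}$$

**Lemma II.2.** *Let $x\in\Lambda'\subset\Lambda$, $w\ge1$ and $0<\eta\le\frac12$. There is $\rho\ge0$ with $\rho+w\le C(w/\eta)^2$ and*

$$|\Lambda'\cap B(x,\rho+w)|\le(1+\eta)\,|\Lambda'\cap B(x,\rho)|.$$

*Proof.* If the inequality fails for $\rho=0,w,\dots,(n-1)w$, then $(1+\eta)^n\le\kappa(nw)^d$. Taking logarithms gives $\eta n\le C\sqrt{nw}$, so $nw\le C(w/\eta)^2$. ∎

## III. Symmetry preserving realizations

### A. Four operations

Write $c(a)=(I-ia)(I+ia)^{-1}=e^{-2i\arctan a}$ for the Cayley transform. It reaches only unitaries with a gap at $-1$. Auxiliary orbitals remove that restriction.

Let $\mathcal H$ and $\mathcal F$ be modules, and let $P$ project $\mathcal H\oplus\mathcal F$ onto $\mathcal H$. A structured Hermitian $K$ on $\mathcal H\oplus\mathcal F$ is a *realization* if $P+iK$ has a bounded inverse $G$. It *realizes*

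$$U_K=2PGP-I\quad\text{on }\mathcal H.$$

We call $\mathcal F$ the *auxiliary space*, and any $\gamma\ge\max(1,\|G\|)$ a *bound*. The identity $G+G^\dagger=2G^\dagger PG=2GPG^\dagger$ shows that $U_K$ is unitary. It is structured, because conjugation by $\mathcal T$ or $\Gamma$ sends $G$ to $G^\dagger$, while $\mathcal C$ fixes $G$.

This is the Mahaux–Weidenmüller formula for a reflection matrix [11]. Reflection matrices were used to imitate Floquet phases in [12].

**Lemma III.1.** *Let $K$ be a realization with bound $\gamma$.*

1. *(Perturbation.) If $K'$ is structured Hermitian and $\|K'-K\|\le\delta\le1/(2\gamma)$, then $K'$ is a realization with bound $2\gamma$, and $\|U_{K'}-U_K\|\le4\gamma^2\delta$.*
2. *(Elimination.) Suppose the compression of $K$ to a submodule of $\mathcal F$ is invertible. The Schur complement of this block realizes $U_K$ with bound $\gamma$. Conversely, a structured Hermitian operator is a realization if such a Schur complement is one.*
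3. *(Scaling.) If $s\ge2\gamma$ and $P_s=P+sP^\perp$, then*
$$\|c(P_sKP_s)-U_K\oplus(-I_{\mathcal F})\|\le6\gamma/s.$$
4. *(Transfer.) Let $Z$ project onto a submodule $\mathcal Z\subset\mathcal H$, with $\|(U_K+I)Z\|\le\alpha\le1$. With auxiliary space $\mathcal F\oplus\mathcal Z$, the same $K$ realizes a unitary $U_1$ on $\mathcal H\ominus\mathcal Z$ with bound $3\gamma^2$, and*
$$\|U_K-U_1\oplus(-I_{\mathcal Z})\|\le3\alpha.$$

*Proof.* (1) Use the Neumann series and the resolvent identity.

(2) If $K'$ is the Schur complement in $K$, then $P+iK'$ is the Schur complement in $P+iK$. It is invertible exactly when $P+iK$ is, and its inverse is a compression of $G$. The symmetries preserve the blocks, so $K'$ is structured.

(3) We have $(I+iP_sKP_s)^{-1}=P_s^{-1}G_sP_s^{-1}$, where $G_s=(P+iK+s^{-2}P^\perp)^{-1}$. Here $\|G_s-G\|\le2\gamma^2/s^2\le\gamma/s$, and $\|P_s^{-1}GP_s^{-1}-PGP\|\le2\gamma/s$. Now use $c(a)=2(I+ia)^{-1}-I$.

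(4) Unitarity gives $\|Z(U_K+I)\|\le\alpha$. Hence $PGZ$, $ZGP$ and $ZGZ$ have norm at most $\alpha/2$. With $P_1=P-Z$, the inverse of $P_1+iK$ is

$$G_1=G+GZ(I-ZGZ)^{-1}ZG.$$

Thus $\|G_1\|\le3\gamma^2$ and $\|2P_1(G_1-G)P_1\|\le\alpha^2$. Also $2P_1GP_1=P_1(U_K+I)P_1$ is within $2\alpha$ of $U_K+I$. The claim follows, since $U_1\oplus(-I_{\mathcal Z})=2P_1G_1P_1-I$ on $\mathcal H$. ∎

### B. Realizing a drive

The next formula is a Hermitian version of Chaperon's broken-path generating functions [13], arranged to respect the symmetries.

**Lemma III.2.** *Let $m$ be even, and let $a_1,\dots,a_m$ be Hermitian operators on $\mathcal H$ with*

$$\mathcal Ta_j\mathcal T^{-1}=a_{m+1-j},\qquad\mathcal Ca_j\mathcal C^{-1}=-a_j,\qquad\Gamma a_j\Gamma^{-1}=-a_{m+1-j}.\tag{III.1}$$

*Index $\mathcal H^{m+1}$ modulo $m+1$, with $\mathcal H$ as component $0$, and set $a_0=0$. Make it a module by $(\mathcal Tz)_j=\mathcal Tz_{-j}$, $(\mathcal Cz)_j=\mathcal Cz_j$ and $(\Gamma z)_j=\Gamma z_{-j}$. Then*

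$$(Kz)_j=a_jz_j+i\sum_{n=1}^m(-1)^nz_{j+n}$$

*realizes $c(a_m)\cdots c(a_1)$ with bound $2(m+1)$. On a sample, each on-site auxiliary space $\mathcal F_x=\mathcal H_x^m$ is neutral.*

*Proof.* Replacing $n$ by $m+1-n$ changes the sign of $(-1)^n$. With (III.1), this shows that $K$ is Hermitian and structured.

As $m+1$ is odd, $z_j=\psi_j+\psi_{j-1}$ is an invertible change of variables. The sum in $K$ telescopes to $\psi_{j-1}-\psi_j$. So $(P+iK)z=f$ becomes

$$2\psi_0=f_0,\qquad (I+ia_j)\psi_j=(I-ia_j)\psi_{j-1}+f_j\quad(1\le j\le m).$$

There is a unique solution, and $\|\psi_j\|\le\sum_n\|f_n\|\le\sqrt{m+1}\,\|f\|$. This gives the bound. If only $f_0$ is nonzero, then $z_0=\frac12(I+c(a_m)\cdots c(a_1))f_0$, which identifies $U_K$.

A diagonal block of an invertible two-by-two block operator is invertible exactly when the opposite diagonal block of its inverse is. Thus, for any realization,

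$$\text{the auxiliary block of }K\text{ is invertible}\iff U_K+I\text{ is invertible}.\tag{III.2}$$

Applying this to $\mathcal H_x$ with all $a_j=0$ shows that $\mathcal F_x$ is neutral. ∎

For a drive we take $a_j=\frac12\int_{(j-1)/m}^{j/m}H(t)\,dt$, which satisfies (III.1). Both $c(a_j)$ and the propagator over the $j$th interval are within $h^2/(2m^2)$ of $I-2ia_j$. Therefore

$$\|U-U_K\|\le h^2/m,\qquad\|K\|\le m+h,\qquad\operatorname{range}K\le r.\tag{III.3}$$

The following extends to all classes the balance at $-1$ that [1] proves for chiral drives.

**Lemma III.3.** *On a finite sample, the Floquet operator is a limit of Cayley transforms of structured Hermitian matrices. For $0\le\alpha<2$, its spectral subspace for $|\lambda+1|\le\alpha$ is neutral.*

*Proof.* Start with (III.3) for large $m$. By Lemma II.1, an arbitrarily small perturbation makes the auxiliary block invertible. Eliminating it leaves a structured $A$ on $\mathcal H$ with $c(A)$ close to $U$.

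Increase $\alpha$ slightly, without changing the subspace, so that no eigenvalue has $|\lambda+1|=\alpha$. The corresponding spectral projections of $U$ and $c(A)$ are then close, and they commute with the symmetries. Their images are therefore isomorphic modules. On the second, $A$ is invertible. ∎

### C. Logarithms with idle orbitals

**Theorem III.4.** *Let $\mathfrak A$ be a unital $C^*$-algebra of operators on a module $\mathcal H$, invariant under the symmetries. Suppose $X$ is joined to $I$ by a path of structured unitaries in $\mathfrak A$. Then for some $m$, the unitary $X\oplus(-I)$ on the module $\mathcal H^{m+1}$ is a limit of operators $e^{-iH}$ with $H\in M_{m+1}(\mathfrak A)$ structured. In classes A, AI and AII the same holds for $X\oplus I$.*

*Proof.* Choose $I=X_0,\dots,X_n=X$ on the path, with consecutive distances below one. Put $V_k=(X_kX_{k-1}^\dagger)^{1/2}$ and $V_k'=(X_{k-1}^\dagger X_k)^{1/2}$, using principal roots. Since $X_{k-1}V_k'=V_kX_{k-1}$, we have $X_k=V_kX_{k-1}V_k'$, and so

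$$X=V_n\cdots V_1V_1'\cdots V_n'.\tag{III.4}$$

Conjugation by $\mathcal T$ or $\Gamma$ exchanges $V_k$ and $V_k'^\dagger$, while $\mathcal C$ fixes each factor. The factors are therefore Cayley transforms of elements of $\mathfrak A$ satisfying (III.1). Apply Lemma III.2 and scaling.

In classes A, AI and AII, multiplication by a phase preserves structure. Apply the first claim to $-X$, and add $\pi$ to $H$. ∎

## IV. Symmetry preserving local Floquet Hamiltonians

### A. A branch cut inside the spectrum

Say that $\theta$ is *$(\varepsilon,R)$-present* if every ball $B(x,R)$ supports a unit vector $\psi$ with $\|(U-e^{-i\theta})\psi\|\le\varepsilon$.

**Theorem IV.1.** *Consider a drive in any of the ten classes, on any sample. Let $0<\varepsilon\le1$ and $R\ge1$, and suppose $\pi$ is $(\varepsilon,R)$-present. Then there is a structured Hermitian $H_F$ on $\mathcal H$ with*

$$\|H_F\|\le\pi,\qquad\|e^{-iH_F}-U\|\le30\varepsilon,\qquad\operatorname{range}H_F\le C(R/\varepsilon)^p,$$

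*where $p$ depends only on $d$. In classes A, AI and AII, any $\theta\in[0,2\pi)$ may replace $\pi$ in the hypothesis. The norm bound is then replaced by the statement that $H_F$ has spectrum in $[\theta-2\pi,\theta]$.*

We prove this after two lemmas. A quantity is *polynomial* if it is at most $C(R/\varepsilon)^p$, for some $p$ depending only on $d$.

### B. Neutral modes

The hypothesis supplies single vectors. The first lemma shows that they have the partners that symmetry requires.

**Lemma IV.2.** *Suppose $\varepsilon\le\frac12$ and $\pi$ is $(\varepsilon,R)$-present. There is a polynomial $R_1$ such that every ball $B(x,R_1)$ supports a submodule $\mathcal Z_x\cong\mathcal M_0$ whose projection satisfies $\|(U+I)Z_x\|\le5\varepsilon$.*

*Proof.* Put $R_0=R+b$ and $v=\kappa(2R_0)^d$. Apply Lemma II.2 to $\Lambda$ with $w=3R_0$ and $\eta=1/(4Nv)$. Set

$$B=B(x,\rho+3R_0),\qquad B'=B(x,\rho+3R_0-b).$$

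The radius of $B$ has a polynomial bound $R_1$.

Choose a maximal set of sites that are more than $2R_0$ apart. The balls of radius $2R_0$ about them cover $\Lambda$. So the number $n$ of them in $B(x,\rho+2R_0)$ is at least $|B(x,\rho)|/v$. Take an approximate eigenvector in the $R$-ball about each of these $n$ sites. The supports lie in $B'$ and are more than $2b$ apart.

By (II.2) and (II.3), $\|(U_B+I)\psi\|\le3\varepsilon\|\psi\|$ on their span. The spectral subspace $\mathcal E$ of $U_B$ for $|\lambda+1|\le3\varepsilon$ thus has dimension at least $n$. It is neutral by Lemma III.3.

The vectors of $\mathcal E$ supported in $B'$ form a submodule of codimension at most

$$N|B\setminus B'|\le N\eta\,|B(x,\rho)|\le n/4.$$

By Lemma II.1 it contains a copy of $\mathcal M_0$. On that copy, (II.2) gives the bound $3\varepsilon+2\varepsilon$. ∎

### C. Cells and walls

The second lemma uses the ball-growing method of graph decomposition [14].

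**Lemma IV.3.** *Let $w\ge1$, let $q$ be a positive integer, and suppose every site is within $w$ of a set $Y\subset\Lambda$. For some $\ell\le C(qw^{d+1})^2$, the sample can be partitioned into a wall $W$ and cells $\Lambda_1,\Lambda_2,\dots$ so that:*

1. *the cells have diameter at most $\ell$ and are more than $w$ apart;*
2. *there is an injection $\iota:W\times\{1,\dots,q\}\to Y$ with $\operatorname{dist}(x,\iota(x,j))\le\ell$.*

*Proof.* Put $\eta=1/(2q\kappa w^d)$ and enumerate $\Lambda$. At stage $k$, apply Lemma II.2 to the set $\Lambda'$ of remaining sites and its first element $x$. Remove $\Lambda'\cap B(x,\rho+w)$. Call the part within $\rho$ of $x$ the cell $\Lambda_k$, and call the rest $W_k$. Every site is eventually removed, (1) holds, and $|W_k|\le\eta|\Lambda_k|$. Let $W=\bigcup_kW_k$.

Choose $\varphi:\Lambda\to Y$ moving sites by at most $w$. Its fibers have at most $\kappa w^d$ elements. For $x\in W_k$, allow $(x,j)$ to be matched to any point of the finite set $\varphi(\Lambda_k)$.

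A finite set of pairs, coming from a set $\mathcal K$ of stages, has size at most

$$q\eta\sum_{k\in\mathcal K}|\Lambda_k|\le\Big|\varphi\Big(\bigcup_{k\in\mathcal K}\Lambda_k\Big)\Big|.$$

Hall's theorem [15] says that a family of finite sets has distinct representatives if any $n$ of them together contain at least $n$ points, for each $n$. This gives $\iota$. ∎

### D. Building the Hamiltonian

*Proof of Theorem IV.1.* The claim for general $\theta$ follows by adding $\pi-\theta$ to the drive. We may assume $\varepsilon\le1/15$, since otherwise $H_F=0$ works.

*Step 1: realize the drive.* Let $m$ be the least positive even integer with $h^2/m\le\varepsilon$. Let $K$ be the realization in (III.3), with bound $\gamma=2(m+1)$. We measure ranges in $\bigoplus_x(\mathcal H_x\oplus\mathcal F_x)$, extending operators on subspaces by zero.

*Step 2: reserve states near the cut.* Put $w=2(R_1+b)$, and choose a maximal set $Y$ of sites more than $w$ apart. Let $\mathcal Z=\bigoplus_{y\in Y}\mathcal Z_y$, with $\mathcal Z_y$ from Lemma IV.2. By (II.3), $\|(U+I)Z\|\le7\varepsilon$, so $\|(U_K+I)Z\|\le8\varepsilon$.

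By transfer, $K$ realizes a unitary $U_1$ on $\mathcal H_1=\mathcal H\ominus\mathcal Z$ with bound $\gamma_1=3\gamma^2$, and

$$\|U-U_1\oplus(-I_{\mathcal Z})\|\le25\varepsilon.$$

The auxiliary space is now $\bigoplus_x\mathcal G_x$, where $\mathcal G_x=\mathcal F_x\oplus\mathcal Z_x$ for $x\in Y$ and $\mathcal G_x=\mathcal F_x$ otherwise. Each $\mathcal G_x$ is supported in $B(x,R_1)$ and is a sum of at most $q=mN+1$ copies of $\mathcal M_0$. Since $w\ge2R_1+r$, the operator $K$ does not couple $\mathcal G_x$ to $\mathcal G_{x'}$ when $\operatorname{dist}(x,x')>w$.

*Step 3: eliminate the cells.* Apply Lemma IV.3. The compression of $K$ to $\bigoplus_{x\notin W}\mathcal G_x$ is block diagonal, with one finite-dimensional neutral block for each cell. Apply Lemma II.1(2) to every block, with $\delta=\varepsilon/(8\gamma_1^2)$, and then eliminate all the blocks.

We obtain a realization $K_2$ with bound $2\gamma_1$ and auxiliary space $\mathcal G_W=\bigoplus_{x\in W}\mathcal G_x$. It realizes a unitary $U_2$ on $\mathcal H_1$ with $\|U_2-U_1\|\le\varepsilon$.

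Its norm is at most $\|K\|+\|K\|^2/\delta$. The inverse of the eliminated block has range at most $\ell+2R_1$, and the projections in the Schur complement have range at most $2R_1$. So $K_2$ has polynomial norm and range.

*Step 4: scale.* Put $s=12\gamma_1/\varepsilon$. Scaling $K_2$ gives a structured Hermitian $A_2$ on $\mathcal H_1\oplus\mathcal G_W$, of polynomial norm and range, with

$$\|c(A_2)-U_2\oplus(-I_{\mathcal G_W})\|\le\varepsilon.$$

*Step 5: return to $\mathcal H$.* Define an isometry $J:\mathcal H_1\oplus\mathcal G_W\to\mathcal H$. It is the identity on $\mathcal H_1$, and it maps the $j$th copy of $\mathcal M_0$ in $\mathcal G_x$ onto $\mathcal Z_{\iota(x,j)}$ by a unitary module isomorphism. Thus $J$ intertwines the symmetries and has polynomial range.

On each unused $\mathcal Z_y$, choose a structured Hermitian $M_y$ with $M_y^2=I$. Set

$$A=JA_2J^\dagger+s\sum_{y\text{ unused}}M_y.$$

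This is a structured Hermitian operator on $\mathcal H$, of polynomial norm and range. On an unused $\mathcal Z_y$ we have $\|c(sM_y)+I\|\le2/s\le\varepsilon$. Hence $c(A)$ is within $\varepsilon$ of $U_2\oplus(-I_{\mathcal Z})$, and so within $27\varepsilon$ of $U$.

*Step 6: take the logarithm.* The function $2\arctan t$ is odd and $2$-Lipschitz. By Jackson's theorem it is within $\varepsilon$, on $[-\|A\|,\|A\|]$, of an odd real polynomial of degree $O(1+\|A\|/\varepsilon)$. Multiplying by $\pi/(\pi+\varepsilon)$ gives a polynomial $\phi$ that is bounded there by $\pi$ and has error at most $2\varepsilon$.

Then $H_F=\phi(A)$ is structured, has polynomial range, and satisfies $\|e^{-iH_F}-U\|\le29\varepsilon$. ∎

### E. Crystals, quasicrystals and disorder

Call a drive *homogeneous* if every patch recurs, in the following sense. For each ball $B(x,\rho)$ and each $\delta>0$, every site is within a uniformly bounded distance of a site $x'$ whose ball is a $\delta$-copy. This means that some isometry $B(x,\rho)\to B(x',\rho)$ taking $x$ to $x'$, together with unitaries between the on-site spaces, matches the two compressed drives to within $\delta$ at all times.

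Periodic drives are homogeneous. So are drives defined by local patterns on a repetitive quasicrystal.

**Corollary IV.4.**

1. *In every dimension and class, the Floquet operator of a homogeneous drive is almost static.*
2. *Fix $\varepsilon>0$ and a homogeneous drive of class A, AI or AII on a Delone set $\Lambda\subset\mathbb R^d$. Let $\Omega$ be a cube or half-space. Compress the drive to $\Lambda\cap\Omega$, and alter it within distance $r$ of $\partial\Omega$ in any way that preserves the class and the bounds $h,r$. Its Floquet operator is within $\varepsilon$ of $e^{-iH_F}$, where $H_F$ is structured, $\|H_F\|\le2\pi$, and the range of $H_F$ is bounded independently of $\Omega$ and of the alteration.*

*Proof.* Let $e^{-i\theta}$ be in the spectrum of the homogeneous $U$, and let $\varepsilon'>0$ be small. Choose a finitely supported unit vector that is an eigenvector up to error $\varepsilon'$. Choose $\rho$ so that it is supported in $B(x,\rho-b)$, with $b$ defined from $\varepsilon'$. By Duhamel's formula and two uses of (II.2), every $\varepsilon'$-copy of $B(x,\rho)$ supports an eigenvector up to error $6\varepsilon'$. So $\theta$ is $(6\varepsilon',R)$-present for some $R$.

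For (1), apply Theorem IV.1 if $-1$ is in the spectrum. Otherwise use the principal logarithm.

For (2), take any such $\theta$. If $\Omega$ is large enough, each of its points is within a uniformly bounded distance of a copy that lies in $\Omega$ and avoids the altered layer. So Theorem IV.1 applies uniformly. The remaining cubes have bounded diameter, and Lemma III.3 handles them. ∎

**Corollary IV.5.** *On $\mathbb Z^d$, let the blocks $H(t)_{xy}$ be translation covariant measurable functions of independent, identically distributed site variables within a fixed distance of $x$. Assume that the class is A, AI or AII, or that $-1$ is in the spectrum of $U$ with positive probability. Compress the drive to a cube with $n\ge2$ sites. With probability at least $1-1/n$, its Floquet operator is within $\varepsilon$ of $e^{-iH_F}$, where $H_F$ is structured and has range at most $C'(\log n)^{p/d}$. Here $C'$ depends on $\varepsilon$ and the model.*

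*Proof.* Put $\varepsilon'=\varepsilon/90$, with $\varepsilon\le2$. For some fixed $\theta$ and finite set, there is positive probability that the set supports a unit vector with $\|(\hat U-e^{-i\theta})\psi\|\le2\varepsilon'$. In the second case take $\theta=\pi$. In the first, choose $\theta$ from a fine finite net.

This event depends on finitely many variables, so distant translates are independent. For large $C''$, a subcube of side $C''(\log n)^{1/d}$ therefore contains a successful translate, more than $b$ from its boundary, with probability at least $1-n^{-2}$. A union bound shows that, with probability at least $1-1/n$, $\theta$ is $(3\varepsilon',R)$-present with $R=O((\log n)^{1/d})$. Apply Theorem IV.1, or Lemma III.3 for bounded $n$. ∎

## V. Testing the hypotheses on an anomalous insulator

Take class A with one orbital at each site of $\mathbb Z\times\{0,1,2,\dots\}$. Let $S$ be the unit shift along a row, and let

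$$U_0=S\oplus I$$

shift row $0$ and fix all other rows. This is the edge behavior of the model in [3].

It comes from a drive with four steps. On two adjacent rows, $S\oplus S^{-1}$ is a product of two layers of short-range swaps, and

$$U_0=(S\oplus S^{-1}\oplus S\oplus\cdots)(I\oplus S\oplus S^{-1}\oplus\cdots).$$

Quasienergy $0$ is $(\varepsilon,1)$-present for every $\varepsilon$. So Theorem IV.1 gives error $\varepsilon$ with $\|H_F\|\le2\pi$ and range $C\varepsilon^{-p}$. Some power of $1/\varepsilon$ is necessary.

Let $\chi$ project onto the sites with nonnegative first coordinate. For a unitary $X$ with $[X,\chi]$ compact, the Fredholm index of $\chi X\chi$ on the image of $\chi$ is a homotopy invariant, the *flow* [16]. The flow of $S$ is nonzero.

**Theorem V.1.** *Suppose $H$ is Hermitian, with range at most an integer $L\ge1$, and $\|e^{-iH}-U_0\|\le\varepsilon\le1$. Then $8\varepsilon L\|H\|\ge1$.*

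*Proof.* Let $\beta$ be the block of $H$ mapping the other rows into row $0$. Since $\|[U_0,H]\|\le2\varepsilon\|H\|$, we have $\|(S-I)\beta\|\le2\varepsilon\|H\|$.

If $v$ is supported in $L$ consecutive columns, then $\beta v$ is supported on $3L$ consecutive sites. Therefore

$$\sqrt2\,\|\beta v\|=\|(S^{3L}-I)\beta v\|\le6L\varepsilon\|H\|\,\|v\|.$$

Split a general vector into such pieces. At most three of their images meet any site, so $\|\beta\|\le8L\varepsilon\|H\|$.

The compression $H_{00}$ to row $0$ satisfies $\|e^{-iH_{00}}-S\|\le\varepsilon+\|\beta\|$. These two unitaries have different flows, so their distance is $2$. Hence $\|\beta\|\ge1$. ∎

Now add a fifth, on-site step, to obtain $U_1=S\oplus D$. Here $D$ acts on the rows above row $0$, as $i$ on the right half and $-i$ on the left half. No quasienergy is present everywhere.

Let $\mathfrak A$ be the norm closure of the finite-range operators. Let $\mathfrak J$ be the ideal obtained by closing those supported within a bounded distance of the boundary. Elements of $\mathfrak J$ have compact commutator with $\chi$.

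**Theorem V.2.** *The Floquet operator $U_1$ is not almost static.*

*Proof.* Suppose $U'=e^{-iH}$ is very close to $U_1$, with $H\in\mathfrak A$ Hermitian. Modulo $\mathfrak J$, the spectrum of $U'$ is near $\pm i$, and its spectral projection near $i$ is close to $\chi$. A unitary near $I$ conjugates one projection to the other, and it lifts to a unitary near $I$ in $\mathfrak A$. So we may assume that the projection equals $\chi$ modulo $\mathfrak J$. Then $[H,\chi]\in\mathfrak J$.

Fix a continuous real $g$ on the circle with $g(e^{-i\theta})=\theta$ for $|\theta|\le3\pi/4$. Put $\Phi=H-g(U')$. Then $e^{-i\Phi}=U'e^{ig(U')}$ lies in $I+\mathfrak J$. It is close to $Se^{ig(S)}\oplus I$, so its flow is nonzero.

However, $\Phi$ differs from $\Phi_0=\chi\Phi\chi+\chi^\perp\Phi\chi^\perp$ by an element of $\mathfrak J$. The segment between them gives a homotopy in $I+\mathfrak J$ from $e^{-i\Phi}$ to $e^{-i\Phi_0}$. The latter commutes with $\chi$ and has flow zero, a contradiction. ∎

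## VI. Boundaries, with particle-hole or chiral symmetry

### A. The boundary index and its doubles

We now work in one of the seven classes containing $\mathcal C$ or $\Gamma$. The sample is $\mathbb Z^{d-1}\times\{0,1,2,\dots\}$, with the same finite-dimensional module at every site. Define $\mathfrak A$ and $\mathfrak J$ as above. A *strip* is the set of sites within a fixed distance of the boundary. The *bulk spectrum* is the spectrum modulo $\mathfrak J$.

A *boundary unitary* is a structured unitary in $I+\mathfrak J$. Two have the same class $[\,\cdot\,]$ if they become homotopic through boundary unitaries after adding identities on further orbitals and identifying isomorphic on-site modules. Classes add by direct sum. Boundary unitaries $X,X'$ at distance less than $2$ are homotopic, by the path $(X'X^\dagger)^tX$.

Let $U\in\mathfrak A$ be a structured unitary with $-1$ outside its bulk spectrum. Choose a continuous real $g$ on the circle with $|g|<\pi$ and $g(\bar z)=-g(z)$. Require $g(e^{-i\theta})=\theta$ on an arc about $1$ whose interior contains the bulk spectrum. Put

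$$f(z)=ze^{ig(z)},\qquad\nu(U)=[f(U)].$$

The allowed $g$ form a convex set, so $\nu(U)$ does not depend on the choice. This is the usual boundary index at quasienergy $\pi$; compare [17].

The *parent class* keeps only $\mathcal T$, if present. It is A, AI or AII. Let $V$ be a boundary unitary of the parent class. Put $V^c=\mathcal CV\mathcal C^{-1}$ or $V^c=\Gamma V^\dagger\Gamma^{-1}$; these agree when both are defined. The *double*

$$\mathcal D(V)=V\oplus V^c$$

is structured for $\mathcal T\otimes1$, $\mathcal C\otimes\sigma_x$ and $\Gamma\otimes\sigma_x$, where the antiunitaries also conjugate the second factor. If $H$ is structured in the parent class, then $\mathcal D(e^{-iH})=e^{-i(H\oplus H^c)}$, with $H^c=-\mathcal CH\mathcal C^{-1}$ or $-\Gamma H\Gamma^{-1}$. The operator $H\oplus H^c$ is structured in the full class.

A *coating* is a unitary $e^{-iH_0}$ on added orbitals, with $H_0$ structured, of finite range and supported in a strip. Away from the strip the added orbitals are idle. Call $U$ *stably almost static* if for every $\varepsilon>0$ there are a coating and a structured finite-range $H$ with

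$$\|U\oplus e^{-iH_0}-e^{-iH}\|\le\varepsilon.\tag{VI.1}$$

No bound is placed on $\|H\|$, so every branch of the logarithm is allowed.

**Theorem VI.1.** *Let $U\in\mathfrak A$ be a structured unitary on a half-space of any dimension, with $-1$ outside its bulk spectrum. Then $U$ is stably almost static if and only if $\nu(U)=[\mathcal D(V)]$ for some boundary unitary $V$ of the parent class.*

*Proof.* Suppose (VI.1) holds. If $\varepsilon$ is small enough, in terms of $U$ and $g$ alone, then $f(e^{-iH})$ is a boundary unitary close to $f(U)\oplus f(e^{-iH_0})$. The last summand is homotopic to $I$, so $\nu(U)=[f(e^{-iH})]$.

Put $F(\lambda)=f(e^{-i\lambda})$. Let $F_\pm(\lambda)=F(\lambda)$ for $\pm\lambda\ge0$, and $F_\pm(\lambda)=1$ otherwise. These functions are continuous, and they equal $1$ on the bulk spectrum of $H$. So $V=F_+(H)$ is a boundary unitary of the parent class, and $V^c=F_-(H)$.

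Let $e_t$ be a path of real rank-one projections from $\operatorname{diag}(1,0)$ to $\frac12(1+\sigma_x)$. Since $(F_+-1)(F_--1)=0$, the operators

$$I+(F_+(H)-I)\otimes e_t+(F_-(H)-I)\otimes\sigma_xe_t\sigma_x$$

are boundary unitaries. They join $\mathcal D(V)$ to $F(H)\oplus I$. Hence $\nu(U)=[\mathcal D(V)]$.

Conversely, suppose $\nu(U)=[\mathcal D(V)]$. Compress $V-I$ to a wide strip, add $I$, and take the polar part. This preserves the class, so we may assume $V=V_0\oplus I$ with $V_0$ acting on a strip.

*Step 1: $\mathcal D(V)\oplus\mathcal D(V^\dagger)$ has class zero and is a limit of coatings.* We use a symmetric form of an observation of Phillips [18]. The operators

$$\frac{\operatorname{Re}V_0\otimes1+i(\operatorname{Im}V_0\otimes\sigma_z+tI\otimes\sigma_x)}{\sqrt{1+t^2}}$$

are unitary and structured in the parent class. At $t=0$ they equal $V_0\oplus V_0^\dagger$. For $t>0$ the real part is at least $-(1+t^2)^{-1/2}$, so they have principal logarithms. Thus $V_0\oplus V_0^\dagger$ is homotopic to $I$ and is a limit of exponentials on the strip. Now take doubles.

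*Step 2: $\mathcal D(V)\oplus I$ is almost static, for a suitable identity summand.* Cut the half-space into translates of the strip. Applying the homotopy of Step 1 to neighboring pairs gives paths in $\mathfrak A$, in the parent class,

$$V\sim V_0\oplus(V_0^\dagger\oplus V_0)\oplus\cdots=(V_0\oplus V_0^\dagger)\oplus(V_0\oplus V_0^\dagger)\oplus\cdots\sim I.$$

By Theorem III.4, $V\oplus I$ is almost static in the parent class. Parent modules are determined by their dimension, so the added orbitals may be taken to be copies of those of $V$. Again take doubles.

*Step 3: remove the boundary states of what is left.* Let $U'=U\oplus\mathcal D(V^\dagger)\oplus I$. The functions $ze^{itg(z)}$ join $\mathcal D(V^\dagger)$ to $f(\mathcal D(V^\dagger))$. By Step 1, if the identity summand is large enough, $X=f(U')$ is joined to $I$ through boundary unitaries.

Write $U'=EXE$ with $E=e^{-ig(U')/2}$. Factor $X$ as in (III.4), with every factor in $I+\mathfrak J$. Lemma III.2 then gives a realization $K_0+\Delta$ of $U'$. Here $K_0$ is obtained by setting the $a_j$ belonging to $X$ equal to zero, while $\Delta$ acts on $\mathcal F$ and has entries in $\mathfrak J$.

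The operator $K_0$ realizes $E^2$, which has a gap at $-1$. By (III.2), its auxiliary block is invertible. Let $Q$ project onto the part of $\mathcal F$ over a wide strip. By perturbation, $K_0+Q\Delta Q$ realizes a unitary $U''$ as close to $U'$ as we wish.

Let $(Q\mathcal F)^{\mathrm{op}}$ be $Q\mathcal F$ with the signs of $\mathcal C$ and $\Gamma$ reversed. On $(\mathcal H\oplus\mathcal F)\oplus Q\mathcal F\oplus(Q\mathcal F)^{\mathrm{op}}$, consider the structured operator

$$\tilde K=\begin{bmatrix}K_0&0&Q\\0&Q\Delta Q&-I\\Q&-I&0\end{bmatrix}.$$

Its lower right two-by-two block is invertible, with Schur complement $K_0+Q\Delta Q$. So $\tilde K$ realizes $U''$. We may instead eliminate $\mathcal F$, whose block is the auxiliary block of $K_0$. This leaves a realization of $U''$, with entries in $\mathfrak A$, whose auxiliary space $Q\mathcal F\oplus(Q\mathcal F)^{\mathrm{op}}$ lies in a strip.

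Let $M$ exchange these two summands. It is structured, and $e^{-i\pi M}=-I$ on them. Extend the added orbitals to the whole half-space, with $M=0$ off the strip. By scaling, $U''\oplus e^{-i\pi M}$ is almost static.

Finally, add the unitary $\mathcal D(V)\oplus I$ of Step 2. The result is almost static, and it is close to the direct sum of $U$ with

$$\mathcal D(V^\dagger)\oplus\mathcal D(V)\oplus e^{-i\pi M}\oplus I.$$

By Step 1 this last operator is a limit of coatings, which proves (VI.1). ∎

### B. Dimensions one, two and three

To evaluate the criterion we quote the standard description of the index. Classes of boundary unitaries form a real or complex $K$-group of $\mathfrak J$ [19]. Passing to the Roe algebra of the boundary maps this group onto the entry of the periodic table, giving the *strong index* [20]. That map comes from an inclusion of algebras, so it commutes with doubling. Each entry is generated by an irreducible boundary Dirac cone [21].

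Doubling a cone doubles its matrix size. For $1\le d\le3$ the parent entry is nonzero in only three cases.

- **Class A, $d=2$.** The cone has size one. Its double is two irreducible cones of class D, of the same chirality, or one of class C.
- **Class AII, $d=2$.** The cone has size two. Its double is two cones of class DIII, which is zero modulo two.
- **Class AII, $d=3$.** The cone has size two. Its double is the irreducible cone of class CII. In class DIII the map $\mathbb Z_2\to\mathbb Z$ must vanish.

Drives of class A or AII have no stable obstruction, since idle orbitals make $\theta=0$ present. We obtain the following table.

| $d$ | Class | Strong index at $\pi$ | Part that obstructs a local $H_F$, stably |
|---|---|---|---|
| 1 | AIII, BDI, CII | $\mathbb Z$ | $\mathbb Z$ |
| 1 | D, DIII | $\mathbb Z_2$ | $\mathbb Z_2$ |
| 2 | A, C | $\mathbb Z$ | $0$ |
| 2 | AII | $\mathbb Z_2$ | $0$ |
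| 2 | D | $\mathbb Z$ | $\mathbb Z_2$ |
| 2 | DIII | $\mathbb Z_2$ | $\mathbb Z_2$ |
| 3 | AII, CII | $\mathbb Z_2$ | $0$ |
| 3 | AIII, DIII, CI | $\mathbb Z$ | $\mathbb Z$ |

If the strong index of $U$ has nonzero image in the last column, then $U$ is not almost static, even stably. Every other strong index is carried by some almost static unitary, by Step 2. For a particular $U$ the full class $\nu(U)$ decides, and it includes weak indices as well.

For example, in two dimensions a static superconductor of class D can reproduce any even number of chiral Majorana modes at quasienergy $\pi$. It cannot reproduce an odd number while the bulk gap at $\pi$ stays open.

## References

1. T. A. Loring and F. Vides, *Computing Floquet Hamiltonians with symmetries*, arXiv:2007.06112.
2. T. J. Osborne, *Approximate locality for quantum systems on graphs*, Phys. Rev. Lett. 101, 140503 (2008).
3. M. S. Rudner, N. H. Lindner, E. Berg and M. Levin, *Anomalous edge states and the bulk-edge correspondence for periodically driven two-dimensional systems*, Phys. Rev. X 3, 031005 (2013).
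4. R. Roy and F. Harper, *Periodic table for Floquet topological insulators*, Phys. Rev. B 96, 155118 (2017).
5. Z. Zimborás, T. Farrelly, S. Farkas and L. Masanes, *Does causal dynamics imply local interactions?*, arXiv:2006.10707.
6. T. A. Loring and A. P. W. Sørensen, *Almost commuting self-adjoint matrices: the real and self-dual cases*, arXiv:1012.3494.
7. D. Herrera, *A projection characterization and symmetry bootstrap for elements of a von Neumann algebra that are nearby commuting elements*, arXiv:2412.20795.
8. N. C. Phillips, *Reduction of exponential rank in direct limits of C\*-algebras*, Canad. J. Math. 46 (1994).
9. H. Lin, *Exponential rank and exponential length for Z-stable simple C\*-algebras*, arXiv:1301.0356.
10. A. Altland and M. R. Zirnbauer, *Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures*, Phys. Rev. B 55, 1142 (1997).
11. C. Mahaux and H. A. Weidenmüller, *Shell-Model Approach to Nuclear Reactions*, North-Holland (1969).
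12. S. Franca, F. Hassler and I. C. Fulga, *Simulating Floquet topological phases in static systems*, arXiv:2001.08217.
13. M. Chaperon, *Une idée du type « géodésiques brisées » pour les systèmes hamiltoniens*, C. R. Acad. Sci. Paris 298 (1984).
14. B. Awerbuch, *Complexity of network synchronization*, J. ACM 32, 804 (1985).
15. M. Hall, *Distinct representatives of subsets*, Bull. Amer. Math. Soc. 54, 922 (1948).
16. D. Gross, V. Nesme, H. Vogts and R. F. Werner, *Index theory of one dimensional quantum walks and cellular automata*, Comm. Math. Phys. 310, 419 (2012).
17. C. Sadel and H. Schulz-Baldes, *Topological boundary invariants for Floquet systems and quantum walks*, Math. Phys. Anal. Geom. 20 (2017).
18. N. C. Phillips, *Approximation by unitaries with finite spectrum in purely infinite C\*-algebras*, J. Funct. Anal. 120 (1994).
19. J. L. Boersema and T. A. Loring, *K-theory for real C\*-algebras via unitary elements with symmetries*, New York J. Math. 22 (2016).
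20. Y. Kubota, *Controlled topological phases and bulk-edge correspondence*, arXiv:1511.05314.
21. A. P. Schnyder, S. Ryu, A. Furusaki and A. W. W. Ludwig, *Classification of topological insulators and superconductors in three spatial dimensions*, Phys. Rev. B 78, 195125 (2008).
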